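\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}

\title[Complete Contracts for Under-Frequency Safety]{Under-Frequency Safety of Coherent Power Systems with Monotone Responses: A Complete Assume-Guarantee Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a lower limit on the frequency of a power system whose areas share one frequency and start from rest. Each area injects extra power that is a non-negative, Lipschitz, monotone function of the past frequency drop. This allows lags of any order, delays, saturations, upward ramp limits and deadbands. Two-sided governors are covered until the frequency first rises above nominal. We prove that every such system has a one-state abstraction with exactly the same worst-case drop under bounded time-varying losses. From it we obtain an assume-guarantee rule that is sound and complete. If each area reports only its inertia and $n$ further numbers, at most a fraction $1/(n+1)$ of the survivable loss is given up, whatever the number and order of the areas. For responses that are also concave, which excludes deadbands, an explicit formula gives the largest survivable loss within the factor $\kappa=\max_{x>0}(1+x)(1-e^{-x})/x\approx1.2984$. The formula defines a convex scheduling constraint, and no convex constraint has a better worst-case factor. Finally, certifying areas in isolation is unsound. The derating factor that repairs it is exactly $\kappa$ for concave responses and exactly $2$ for monotone ones. Without monotonicity, no constant factor suffices.
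\end{abstract}

\maketitle

\section{Introduction}

Safety-critical cyber-physical systems are often verified through an abstraction, that is, a small model whose outputs follow those of the real system. Simulation functions bound the distance between the two~\cite{GP09}. When the system is too large to abstract in one piece, assume-guarantee contracts divide the task among its subsystems~\cite{Ben18,SGF21}. Both steps are conservative in general, and it is seldom known by how much.

Power networks are a natural test for these methods. After a loss of generation, the lowest value of the frequency, called the nadir, must stay above a prescribed limit. Wooding, Lavaei and Soudjani~\cite{WLS23} treat such a specification on the New England 39-bus Test System (NETS). They replace each area by a three-state abstraction, pass the measured disturbance to it through an interface, and compose the local guarantees in two ways. The first drops the tie-line flows because synchronous areas share one frequency, and credits the network with the weakest local guarantee. The second protects each area against the worst frequencies of its neighbours. Their work raises three questions. How many states does an abstraction need for this specification? Which contracts lose nothing? And what does the safety of isolated areas imply about their interconnection?

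The power systems literature gives answers for special models. The nadir has a closed form when all turbines share one first-order lag~\cite{AM90,PM17}. The work~\cite{SWSW22} uses convexity of that expression in inertia and damping, with the turbine parameters fixed. If responses are prescribed ramps in time, security is described by conic constraints~\cite{CBS14,BTS20}, but the ramps must be chosen to underestimate the real feedback. Other methods open the loop by approximating the frequency by a straight line~\cite{EFCR09}, or the output of a saturated governor by a ramp~\cite{ZNFS26}. Sufficient frequency-domain conditions for linear devices appear in~\cite{HZH26}. We know of no earlier compositional certificate whose conservatism is bounded for nonlinear feedback responses of arbitrary order.

\smallskip
\noindent\textbf{Original Contributions.} We consider the lower frequency limit for areas that share one frequency and start from rest. Their responses are non-negative, time-invariant and Lipschitz. We call a response \emph{monotone} if a deeper past drop never yields less power, and \emph{concave} if it also has diminishing returns. The results below hold for any number of areas of any order.
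\begin{enumerate}
\item A monotone system has a \emph{one-state} abstraction with zero output error and the same worst-case drop. Among all time-varying losses below a given bound, the step is the worst (Theorem~\ref{thm:abs}).
\item For monotone areas, contracts that assume a limit on the \emph{rate} of fall at each frequency are sound and complete (Theorem~\ref{thm:ag}). With $n$ response values per area, the relative loss is at most $1/(n+1)$. For concave areas, a library of test signals that does not depend on the devices has relative loss at most $3/n$ (Theorem~\ref{thm:finite}).
\item For concave systems, an explicit formula gives the largest survivable loss within a factor $\kappa\approx1.2984$ (Theorem~\ref{thm:formula}). It yields a convex nadir constraint with the best possible worst-case factor (Corollary~\ref{cor:sched}).
\item Guarantees obtained in isolation must be derated. The optimal factor is $\kappa$ for concave areas and $2$ for monotone areas. For general slope-restricted nonlinearities it is at least the number of areas (Theorem~\ref{thm:iso}).
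\end{enumerate}
We do not treat the upper frequency limit or the return to a target band.

Checking one extreme trajectory is a standard technique for monotone systems~\cite{AS03,KAS16}. It does not apply directly here, because the responses act in negative feedback and the closed loop can oscillate. We recover an order by comparing trajectories at equal frequency instead of equal time. The underlying observation, that a bound on the slope constrains the recent past, is classical for delay equations~\cite{Yor70}. Driving governors with a linear frequency decline goes back at least to~\cite{EFCR09}, and one half of Theorem~\ref{thm:formula} uses an inequality of Favard~\cite{Fav33}.

Sections~\ref{sec:prel} and~\ref{sec:spec} give the model, the specification and a running case study. Section~\ref{sec:abs} constructs the abstraction. Sections~\ref{sec:ag} and~\ref{sec:convex} develop the contracts. Section~\ref{sec:iso} concerns isolated designs, Section~\ref{sec:net} allows unequal frequencies, and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

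\section{Notations and Preliminaries}\label{sec:prel}

We write $a^+=\max\{a,0\}$ and label areas by superscripts. Inequalities between functions are pointwise. The variable $y=f_0-f$ is the drop of the frequency $f$ below its nominal value $f_0$.

A \emph{signal} is a Lipschitz function $y:(-\infty,t_f]\to\R$ that is constant and non-positive on $(-\infty,0]$. The horizon $t_f>0$ is arbitrary. The \emph{history} of $y$ at time $t$ is
\[
y_t(s)=y(t-s)^+,\qquad s\ge0 .
\]
It belongs to the cone $\Hist$ of continuous, compactly supported functions from $[0,\infty)$ to $[0,\infty)$. We give $\Hist$ the supremum norm, in which $t\mapsto y_t$ is Lipschitz.

\begin{definition}[Subsystems]\label{def:sub}
A \emph{response} is a map $\Phi:\Hist\to[0,\infty)$ with $\Phi(0)=0$ that, for each $T$, is Lipschitz on the histories supported in $[0,T]$. An \emph{area} is a pair $\Sigma=(m,\Phi)$ of an inertia $m>0$ and a response. It evolves by
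\begin{equation}\label{eq:area}
m\dot y(t)=v(t)-p(t)-w(t),\qquad p(t)\ge\Phi(y_t),
\end{equation}
for almost every $t\in[0,t_f]$. Here $v$ is the lost power (external disturbance), $w$ is the tie-line import (internal disturbance), and $p$ is the power delivered by local devices. The response, and the area, are called
\begin{itemize}
\item \emph{monotone} if $h\le h'$ implies $\Phi(h)\le\Phi(h')$;
\item \emph{concave} if $\Phi$ is both monotone and concave on $\Hist$.
\end{itemize}
A \emph{trajectory} of $\Sigma$ is a signal that satisfies~\eqref{eq:area} with $w=0$.
\end{definition}

A concave response satisfies
\begin{equation}\label{eq:subhom}
\Phi(\theta h)\ge\theta\,\Phi(h),\qquad 0\le\theta\le1 .
\end{equation}

\begin{remark}\label{rem:class}
A linear response $\Phi(h)=\int h\,d\mu$, with $\mu$ a non-negative locally finite measure, is concave. This includes load damping, droop, integral action, delays and cascades of first-order lags. The saturation $\min\{h(0),P\}$ and the upward ramp limiter $\inf_{s\ge0}\{h(s)+\rho s\}$, with $P,\rho\ge0$, are concave too. The deadband $(h(0)-\delta)^+$ is monotone but not concave. Both classes are closed under sums, minima and series connection. In particular, the droop paths of NETS, which have two lags per generator, are concave.

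A governor that also reduces power at over-frequency satisfies~\eqref{eq:area} until $y$ first becomes negative. Hydro turbines with inverse response, storage that runs empty, and secondary controllers that read tie-line flows are outside the monotone class.
\end{remark}

\begin{definition}[Interconnected Systems]\label{def:int}
In the \emph{coherent interconnection} of $\Sigma^i=(m^i,\Phi^i)$, $i=1,\dots,N$, all areas have the same signal $y$ and $\sum_iw^i=0$. Adding their equations gives the system
\[
\mathcal I(\Sigma^1,\dots,\Sigma^N)=\Big(\sum_im^i,\ \sum_i\Phi^i\Big),\qquad v=\sum_iv^i .
\]
\end{definition}

This is the limit of stiff lossless tie-lines (Proposition~\ref{prop:net}). The individual flows $w^i$ need not vanish in this limit.

\smallskip
\noindent\textbf{Running Case Study.} We use two areas for which everything can be computed by hand. The first has little inertia and a fast droop. The second has more inertia and a delayed droop:
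\[
m^1=0.1,\quad\Phi^1(h)=2h(0),\qquad m^2=1,\quad\Phi^2(h)=h(1).
\]
Both are concave. The state of the second is infinite-dimensional.

\section{Frequency Specifications}\label{sec:spec}

Fix the largest permitted drop $B>0$. For the containment limit of $49.2$~Hz in Great Britain, $B=0.8$~Hz. In linear temporal logic the specification is $\psi=\Box\,[y\le B]$.

\begin{definition}[Capacity]
A system $\Sigma$ is \emph{$V$-secure} if every trajectory with $v\le V$ satisfies $\psi$. Its \emph{capacity} is $C(\Sigma)=\sup\{V\ge0:\Sigma\text{ is $V$-secure}\}$.
\end{definition}

The loss may vary arbitrarily in time, so repeated and overlapping events are included. The trajectories with $v\le V$ are exactly the signals with
\begin{equation}\label{eq:sub}
m\dot y(t)+\Phi(y_t)\le V\quad\text{for almost every }t\in[0,t_f].
\end{equation}
Each of them also arises with $p=\Phi(y_t)$ for a suitable $v\le V$. Allowing devices to over-deliver in~\eqref{eq:area} therefore does not change the capacity.

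\begin{problem}
Certify that $\mathcal I(\Sigma^1,\dots,\Sigma^N)$ is $V$-secure using computations on single areas. Bound the capacity that the certificate gives up, uniformly in the number and order of the areas.
\end{problem}

\section{Scalar Abstractions with Disturbance Refinement}\label{sec:abs}

\begin{definition}[Profiles]
A \emph{profile} is a non-zero Lipschitz function $\zeta:\R\to[0,\infty)$ that vanishes on $(-\infty,0]$ and is concave and non-decreasing on $[0,\infty)$. We write $\dot\zeta$ for its right derivative. Its \emph{rate limit} $g:\R\to[0,\infty)$ is defined by $g(\zeta(t))=\dot\zeta(t)$ for $t\ge0$, by $g=g(0)$ on $(-\infty,0)$, and by $g=0$ above the range of $\zeta$.
\end{definition}

A profile increases strictly until it becomes constant, if it ever does, so $g$ is well defined. It is non-increasing and right-continuous, hence lower semicontinuous.

The first lemma says that, among signals that reach a given level within the rate limit, the profile has the smallest history. It therefore draws the least power from every monotone device. The second lemma closes the feedback loop.

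\begin{lemma}\label{lem:hist}
Let $\zeta$ be a profile with rate limit $g$, and let $y$ be a signal with $\dot y\le g(y)$ almost everywhere on $[0,t]$. Then $y(t)\le\zeta(t)$. Moreover $y_t\ge\zeta_\sigma$, where $\sigma\ge0$ is the first time with $\zeta(\sigma)=y(t)^+$.
\end{lemma}

\begin{lemma}\label{lem:circ}
Let $\Sigma$ be monotone. Let $\zeta$ be a profile, with rate limit $g$, such that $m\dot\zeta(t)+\Phi(\zeta_t)>V$ for all $t\ge0$. Then every trajectory with $v\le V$ satisfies $\dot y\le g(y)$ almost everywhere.
\end{lemma}

For $V>0$, let $z^V$ be the solution of
\begin{equation}\label{eq:z}
m\dot z(t)=\big(V-\Phi(z_t)\big)^+\quad(t\ge0),\qquad z=0\text{ on }(-\infty,0].
\end{equation}
This is the response to a step loss $V$, frozen at its first turning point.

\begin{theorem}\label{thm:abs}
Let $\Sigma$ be monotone and $V>0$. Then $z^V$ is a profile. With $g^V$ its rate limit, every trajectory with $v\le V$ satisfies
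\[
y\le z^V\qquad\text{and}\qquad\dot y\le g^V(y)\ \text{ almost everywhere}.
\]
Furthermore, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Sigma$ is $V$-secure;
\item[(ii)] $z^V\le B$;
\item[(iii)] some profile $\zeta\le B$ satisfies $m\dot\zeta(t)+\Phi(\zeta_t)\ge V$ for all $t\ge0$;
\item[(iv)] $V\le C(\Sigma)$.
\end{enumerate}
\end{theorem}

In the language of~\cite{WLS23}, the abstraction and its disturbance interface are
\[
\dot x=g^V(x)-d,\quad d\ge0,\qquad\qquad d=g^V(y)-\frac{v-p}{m}.
\]
The theorem shows that this value of $d$ is admissible, and it gives $x=y$ when $x(0)=y(0)$. The abstraction has more trajectories than $\Sigma$. By Lemma~\ref{lem:hist}, however, none of them exceeds $z^V$, and $\Sigma$ itself reaches every value of $z^V$. The two systems thus have the same worst-case drop. Condition (iii) also shows that adding inertia or a monotone device never lowers the capacity.

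\smallskip
\noindent\textbf{Running case study (continued).} Let $B=1$. For $\Sigma^1$ we have $\sup z^V=V/2$, so $C(\Sigma^1)=2$. For $\Sigma^2$, the slope of $z^V$ is $V$ on $[0,1]$ and $V(2-t)$ on $[1,2]$. Hence $\sup z^V=3V/2$ and $C(\Sigma^2)=2/3$. The abstraction of $\Sigma^2$ has $g^V(x)=V\min\{1,\sqrt{(3-2x/V)^+}\}$.

\section{Assume Guarantee Contracts}\label{sec:ag}

\subsection{A Complete Rule}
The assumption of our contracts limits how fast the frequency falls. The guarantee states how much power has arrived by the time each level is reached.

\begin{definition}[Contracts]
A \emph{contract} is a pair $(\zeta,\pi)$, where $\zeta$ is a profile with rate limit $g$ and $\pi$ is a real function on the range of $\zeta$. An area $(m,\Phi)$ \emph{satisfies} it if, for every signal $y$ and every $t\in[0,t_f]$,
\[
\big[\dot y\le g(y)\text{ almost everywhere on }[0,t]\big]\implies\big[\Phi(y_t)\ge\pi(y(t)^+)\big].
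\]
\end{definition}

\begin{theorem}\label{thm:ag}
Let $\Sigma^1,\dots,\Sigma^N$ be monotone and $V>0$.
\begin{enumerate}
\item[(a)] Area $\Sigma^i$ satisfies $(\zeta,\pi^i)$ if and only if $\Phi^i(\zeta_t)\ge\pi^i(\zeta(t))$ for all $t\ge0$.
\item[(b)] The coherent interconnection is $V$-secure if and only if the areas satisfy contracts $(\zeta,\pi^i)$ with a common profile $\zeta\le B$ such that
\begin{equation}\label{eq:comp}
\sum_{i=1}^N\big(m^ig(\xi)+\pi^i(\xi)\big)\ge V\quad\text{for all $\xi$ in the range of $\zeta$}.
\end{equation}
\end{enumerate}
\end{theorem}

Each area checks its contract with one open-loop run and need not disclose its model. Condition~\eqref{eq:comp} allows the share of each area to change with the level $\xi$. Section~\ref{sec:iso} shows what goes wrong when each area is instead tested alone against a fixed share.

\subsection{Finite Contracts}
An \emph{$n$-point test} is a vector $\bt=(t_1,\dots,t_n)$ with $0<t_1\le\dots\le t_n$. Its time scale, profile and score are
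\begin{gather*}
\tau=\frac1n\sum_{k=1}^nt_k,\qquad\zeta(t)=\frac{B}{n\tau}\sum_{k=1}^n\min\{t^+,t_k\},\\
Q_{\bt}(\Sigma)=\min\Big\{\frac{mB}{\tau},\ \min_{1\le k\le n}\frac nk\,\Phi(\zeta_{t_k})\Big\}.
\end{gather*}
To score an interconnection, each area reports its inertia and the $n$ numbers $\Phi^i(\zeta_{t_k})$, and the reports are added.

For $n\ge4$, the \emph{library} $\mathcal L_n$ consists of the tests $t_k=j_k\tau/n$, where $\tau$ is an integer power of $n/(n-1)$ and $j_1\le\dots\le j_n$ are positive integers with sum $n^2$. A positive integer $M$ has fewer than $e^{\pi\sqrt{2M/3}}$ partitions~\cite[Theorem~14.5]{Apo76}. So $\mathcal L_n$ has fewer than $14^n$ tests at each time scale.

\begin{theorem}\label{thm:finite}
Let $\Sigma$ be monotone. Then $Q_{\bt}(\Sigma)\le C(\Sigma)$ for every test $\bt$. If $\Sigma$ is $V$-secure with $V>0$, then:
\begin{enumerate}
\item[(a)] for each $n\ge1$, some $n$-point test has $Q_{\bt}(\Sigma)\ge\frac n{n+1}V$;
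\item[(b)] if $\Sigma$ is concave and $n\ge4$, some test in $\mathcal L_n$ with $mB/V\le\tau\le3mB/V$ has $Q_{\bt}(\Sigma)\ge(1-3/n)V$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Running case study (continued).} In the one-point test $t_1=0.55$, the areas report responses $2$ and $0$. Since $mB/\tau=2$, their interconnection is $2$-secure.

\section{Convex Contracts}\label{sec:convex}

Scheduling and pricing call for a single convex constraint, with no search over profiles. Let $r^t(s)=B(1-s/t)^+$ be the history of a linear fall from $0$ to $B$ in time $t$. Define
\begin{equation}\label{eq:c}
R(t)=\Phi(r^t),\qquad c_T(\Sigma)=\frac{mB}{T}+\frac2{T^2}\int_0^Tt\,R(t)\,dt,\qquad c(\Sigma)=\inf_{T>0}c_T(\Sigma).
\end{equation}
Each $c_T$ is additive under interconnection. Put
\[
\kappa=\max_{x>0}\frac{(1+x)(1-e^{-x})}{x}=1.2984\ldots
\]
The maximum is attained at the positive root $x\approx1.7933$ of $e^x=1+x+x^2$.

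\begin{theorem}\label{thm:formula}
Every concave system satisfies
\[
\frac{c(\Sigma)}{\kappa}\le C(\Sigma)\le c(\Sigma).
\]
Neither constant can be improved.
\end{theorem}

For a linear response with impulse response $\mu\ge0$, the formula reads
\[
c(\Sigma)=B\inf_{T>0}\Big\{\frac mT+\int_{[0,T]}\Big(1-\frac sT\Big)^2\mu(ds)\Big\}.
\]

Now let $(m^i,\Phi^i)$, $i=1,\dots,N$, be types of equipment with $m^i\ge0$ and $\Phi^i$ concave. A \emph{portfolio} is a vector $\alpha\ge0$ with $\sum_i\alpha_im^i>0$. It defines the system $\Sigma(\alpha)=(\sum_i\alpha_im^i,\sum_i\alpha_i\Phi^i)$. Let $\mathcal S$ be the set of pairs $(\alpha,V)$, with $V\ge0$, for which $\Sigma(\alpha)$ is $V$-secure.

\begin{corollary}\label{cor:sched}\leavevmode
\begin{enumerate}
\item[(a)] The linear inequalities
\[
0\le\kappa V\le\sum_i\alpha_i\,c_T(m^i,\Phi^i)\qquad\text{for all }T>0
\]
define a convex set $\mathcal K\subseteq\mathcal S$ of pairs $(\alpha,V)$. If $(\alpha,V)\in\mathcal S$, then $(\alpha,V/\kappa)\in\mathcal K$.
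\item[(b)] For every $\kappa'\in[1,\kappa)$ there are two linear types for which no convex subset of $\mathcal S$ contains $(\alpha,V/\kappa')$ for all $(\alpha,V)\in\mathcal S$.
\item[(c)] Fix $V>0$, $n\ge4$ and $0<m_-\le m_+$. There are at most $14^n\big(1+n\ln(3m_+/m_-)\big)$ polyhedra, each given by $\alpha\ge0$ and $n+1$ explicit inequalities, with two properties. Their union contains every $V$-secure portfolio with total inertia in $[m_-,m_+]$. Every portfolio in the union is $(1-3/n)V$-secure.
\end{enumerate}
\end{corollary}

Capacity is homogeneous of degree one in $\alpha$. When portfolios can be scaled freely, part (a) therefore gives a secure portfolio whose linear cost is within a factor $\kappa$ of the optimum. Part (c) passes this barrier with a number of linear programs that does not depend on the number or the order of the types.

\smallskip
\noindent\textbf{Running case study (continued).} For the interconnection, $c_T=2+1.1/T+((1-1/T)^+)^2$, so $c=2.7975$ and $2.15\le C\le2.80$. Solving~\eqref{eq:z} on $[0,1]$ and then on $[1,2]$ gives $\sup z^V=V(1+e^{-2q})/4$ with $q=e^{-20/11}$. The exact capacity is thus $C\approx2.32$.

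\section{Isolated Controllers}\label{sec:iso}

Suppose that each area has been shown to be $V^i$-secure with its tie-lines removed. The first method of~\cite{WLS23} suggests that the interconnection then withstands all these losses at once. This inference fails even when the frequencies are exactly equal. In the running case study the isolated capacities add up to $8/3$, and a step loss of this size drives the interconnection to $y\approx1.15>B$. The next theorem gives the optimal correction.

\begin{theorem}\label{thm:iso}
Let $\Sigma=\mathcal I(\Sigma^1,\dots,\Sigma^N)$.
\begin{enumerate}
\item[(a)] If all areas are concave, then $C(\Sigma)\ge\frac1\kappa\sum_iC(\Sigma^i)$. The constant is optimal, even for two linear areas.
\item[(b)] If all areas are monotone, then $C(\Sigma)\ge\frac12\sum_iC(\Sigma^i)$. The constant is optimal, even for two areas.
\item[(c)] For every $N$ there are areas with memoryless responses $\Phi^i(h)=\phi^i(h(0))$, where $\phi^i$ has slopes in $[-1,1]$, such that $C(\Sigma^i)>0$ and $C(\Sigma)\le\frac1N\sum_iC(\Sigma^i)$.
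\end{enumerate}
\end{theorem}

Design in isolation thus becomes sound if every concave area is designed for $1.3$ times its share of the loss, or every monotone area for twice its share. The nonlinearities in (c) are slope-restricted, as are those of~\cite{WLS23}. These statements concern the composition rule, and do not contradict the simulations reported there.

\section{Compositionality with Internal Disturbances}\label{sec:net}

We now give each area its own signal $y^i$. Let $\Sigma=(m,\Phi)$ still denote the coherent interconnection, and let $\bar y=\sum_im^iy^i/m$. Part (a) below needs no model of the network beyond the absence of losses. It also lets concave devices have deadbands, at the price of an additive margin. Part (b) shows that our examples persist with tie-lines of finite stiffness.

\begin{proposition}\label{prop:net}
Let the areas be monotone.
\begin{enumerate}
\item[(a)] Let $\delta,\eta\ge0$. Suppose that on $[0,t_f]$, for every $i$,
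\[
m^i\dot y^i=v^i-p^i-w^i,\qquad p^i(t)\ge\Phi^i\big((y^i-\delta)_t\big),\qquad|y^i-\bar y|\le\eta,
\]
with $\sum_iw^i=0$ and $\sum_iv^i\le C(\Sigma)$. Then $y^i\le B+\delta+2\eta$ on $[0,t_f]$ for every $i$.
\item[(b)] Let the losses $v^i$ be constant with sum $V$, let $p^i(t)=\Phi^i(y^i_t)$, and let
\[
\dot w^i=\gamma\sum_jT^{ij}(y^i-y^j),\qquad w^i(0)=y^i(0)=0,
\]
where the weights $T^{ij}=T^{ji}\ge0$ define a connected graph. On each bounded horizon, as $\gamma\to\infty$, every $y^i$ is within $O(\gamma^{-1/2})$ of the solution of $m\dot y=V-\Phi(y_t)$ that starts from zero. In particular, if $V>C(\Sigma)$, then every area violates $\psi$ for all large $\gamma$.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:conc}

For the lower frequency limit of a coherent system with monotone responses, one abstract state is enough, and contracts on the rate of fall lose nothing. For concave responses, convex constraints and isolated designs both cost exactly the factor $\kappa$ in the worst case. We leave open the treatment of over-frequency rebounds, inverse responses and the return to a target band. For weakly coupled networks, the frequency spread $\eta$ in Proposition~\ref{prop:net} must be bounded by other means.

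\appendix

\section{Proof of Statements}

\begin{proof}[Proof of Lemma~\ref{lem:hist}]
Since $y$ is constant before time $0$, the inequality $\dot y\le g(y)$ holds almost everywhere on $(-\infty,t]$. For $t_0\le t$ and $\sigma'\ge0$ we claim that
\begin{equation}\label{eq:slide}
y(t_0)\le\zeta(\sigma')\implies y(t_0+s)\le\zeta(\sigma'+s)\quad\text{for }0\le s\le t-t_0 .
\end{equation}
Indeed, where the difference $y(t_0+s)-\zeta(\sigma'+s)$ is positive, its derivative is almost everywhere at most $g(y(t_0+s))-g(\zeta(\sigma'+s))\le0$. So the difference cannot become positive. Taking $t_0=\sigma'=0$ gives $y(t)\le\zeta(t)$. In particular $\sigma$ exists.

Suppose that $y(t-s)^+<\zeta(\sigma-s)$ for some $s\ge0$. Then $\sigma>s$, so $y(t)=\zeta(\sigma)>0$. By continuity, $y(t-s)\le\zeta(\sigma')$ for some $\sigma'\in[0,\sigma-s)$. By~\eqref{eq:slide} and the minimality of $\sigma$, we get $y(t)\le\zeta(\sigma'+s)<\zeta(\sigma)$, a contradiction.
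\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:circ}]
Let $t\in[0,t_f]$ be the largest time such that $\dot y\le g(y)$ almost everywhere on $[0,t]$, and suppose that $t<t_f$. With $\sigma$ from Lemma~\ref{lem:hist}, monotonicity gives
\[
m\,g(y(t))+\Phi(y_t)\ge m\dot\zeta(\sigma)+\Phi(\zeta_\sigma)>V .
\]
The left side is lower semicontinuous in $t$, so it exceeds $V$ on some interval $[t,t+\varepsilon]$. By~\eqref{eq:sub}, $\dot y<g(y)$ almost everywhere on that interval. This contradicts the choice of $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abs}]
The right side of~\eqref{eq:z} is Lipschitz in the past of $z$ on every bounded horizon. Picard iteration and Gronwall's inequality give a unique global solution. It is $C^1$ on $[0,\infty)$ and depends continuously on $V$, uniformly on bounded intervals.

Since $z^V$ is non-decreasing, its histories increase with $t$, and so does $\Phi(z^V_t)$. Hence $\dot z^V$ is non-increasing, with $\dot z^V(0)=V/m$. Thus $z^V$ is a profile, and
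\begin{equation}\label{eq:super}
m\dot z^V(t)+\Phi(z^V_t)\ge V\qquad(t\ge0).
\end{equation}
Up to the first zero of $\dot z^V$, equality holds and $z^V$ is a trajectory with $v=V$. After that time it is constant.

Let $y$ be a trajectory with $v\le V$, and let $W>V$. By~\eqref{eq:super} for $W$, Lemma~\ref{lem:circ} gives $\dot y\le g^W(y)$. Lemma~\ref{lem:hist} then gives $y\le z^W$. In particular $z^V\le z^W$. Letting $W\downarrow V$ gives $y\le z^V$.

For the rate bound, consider a time $t_0\in(0,t_f)$ at which $y$ is differentiable and~\eqref{eq:sub} holds. If $y(t_0)<0$, then $\dot y(t_0)\le V/m=g^V(y(t_0))$. Otherwise choose $\sigma\ge0$ with $y(t_0)=z^V(\sigma)\le z^W(\sigma)$. By~\eqref{eq:slide}, $y(t_0+s)\le z^W(\sigma+s)$ for $0\le s\le t_f-t_0$. Let $W\downarrow V$ and differentiate at $s=0$. This gives $\dot y(t_0)\le\dot z^V(\sigma)=g^V(y(t_0))$.

Conditions (i) and (ii) are equivalent because $y\le z^V$ and every value of $z^V$ is reached by a trajectory. By~\eqref{eq:super}, (ii) implies (iii). If (iii) holds, Lemmas~\ref{lem:circ} and~\ref{lem:hist} show that $\Sigma$ is $W$-secure for all $W<V$, which gives (iv). If (iv) holds, then $z^W\le B$ for all $0<W<V$, and letting $W\uparrow V$ gives (ii).
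\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ag}]
(a) The condition is necessary because $\zeta$ obeys its own rate limit. Conversely, let $y$ obey the rate limit on $[0,t]$. Lemma~\ref{lem:hist} gives
\[
\Phi^i(y_t)\ge\Phi^i(\zeta_\sigma)\ge\pi^i(\zeta(\sigma))=\pi^i(y(t)^+).
\]

(b) If such contracts exist, then (a) and~\eqref{eq:comp} give condition (iii) of Theorem~\ref{thm:abs} for the interconnection. Conversely, let the interconnection be $V$-secure and take its profile $\zeta=z^V\le B$. Put $\pi^i(\xi)=\Phi^i(\zeta_{\sigma(\xi)})$, where $\sigma(\xi)\ge0$ is the first time at which $\zeta=\xi$. The histories of $\zeta$ increase with time, so each contract is satisfied by (a). Inequality~\eqref{eq:super} at time $\sigma(\xi)$ is~\eqref{eq:comp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $Q=Q_{\bt}(\Sigma)$, which we may assume to be positive. Put $t_0=0$ and $t_{n+1}=\infty$. For $t\in[t_k,t_{k+1})$,
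\[
m\dot\zeta(t)+\Phi(\zeta_t)\ge\frac{n-k}{n}\,\frac{mB}{\tau}+\Phi(\zeta_{t_k})\ge\frac{n-k}nQ+\frac knQ=Q .
\]
Since $\zeta\le B$, Theorem~\ref{thm:abs} gives $Q\le C(\Sigma)$.

Now let $\Sigma$ be $V$-secure. Put $z=z^V$, $U=nV/(n+1)$ and $\tau_0=mB/U$. As $z\le B$, we have $\dot z\to0$. So the continuous function $\Phi(z_t)$, which starts at $0$, eventually exceeds $U$. For $0\le k\le n$, let $s_k\ge0$ be the first time at which it equals $kU/n$. For $k\ge1$,
\begin{equation}\label{eq:slopes}
m\,g^V\ge V-\frac{kU}n=\frac{(n+1-k)U}{n}>0\quad\text{on }[z(s_{k-1}),z(s_k)].
\end{equation}
Consider $\zeta^0(t)=\frac U{nm}\sum_k\min\{t^+,t_k\}$. Its slope on $(t_{k-1},t_k)$ is $(n+1-k)U/(nm)$, whatever the times are. We can therefore choose $0<t_1<\dots<t_n$ successively so that $\zeta^0(t_k)=z(s_k)$. By~\eqref{eq:slopes}, $\zeta^0$ obeys the rate limit $g^V$. Lemma~\ref{lem:hist} gives
\begin{equation}\label{eq:pts}
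\Phi(\zeta^0_{t_k})\ge\Phi(z_{s_k})=kU/n .
\end{equation}
Moreover $\zeta^0(t_n)\le B$, which says that $\frac1n\sum_kt_k\le\tau_0$.

Let $\bt'$ be any test with $t'_k\ge t_k$ for all $k$, and let $\tau$ and $\zeta$ be its time scale and profile. Then $\zeta\ge(\tau_0/\tau)\zeta^0$, and so
\begin{equation}\label{eq:round}
\zeta_{t'_k}\ge\frac{\tau_0}\tau\,\zeta^0_{t_k},\qquad\frac{mB}\tau=\frac{\tau_0}\tau\,U .
\end{equation}
For (a), take $\bt'=\bt$. Then $\tau\le\tau_0$, and~\eqref{eq:pts} and~\eqref{eq:round} give a score of at least $U$.

For (b), let $\beta=n/(n-1)$ and choose a power $\tau$ of $\beta$ in $[\beta\tau_0,\beta^2\tau_0]$. The integers $j_k=\lceil nt_k/\tau\rceil$ have sum at most $n^2/\beta+n=n^2$. Increase $j_n$ until the sum is $n^2$, and put $t'_k=j_k\tau/n$. This test lies in $\mathcal L_n$. By~\eqref{eq:subhom}, \eqref{eq:pts} and~\eqref{eq:round}, its score is at least
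\[
\frac{\tau_0}{\tau}U\ge\frac{(n-1)^2}{n(n+1)}V\ge\Big(1-\frac3n\Big)V .
\]
Finally, $1\le\tau V/(mB)\le n(n+1)/(n-1)^2\le3$ for $n\ge4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
The function $R$ is non-decreasing, because $r^t$ increases with $t$.

\smallskip
\emph{Step 1: the lower bound.} Let $V>C(\Sigma)$. Then $z=z^V$ exceeds $B$. Let $T$ be the first time with $z(T)=B$. On $[0,T]$ we have $\dot z>0$, and hence $m\dot z=V-\Phi(z_t)$. Concavity of $z$ gives $z_t\ge(z(t)/B)\,r^t$. By monotonicity and~\eqref{eq:subhom},
\[
\dot z(t)\le\frac Vm-\frac{R(t)}{mB}\,z(t),\qquad0<t\le T .
\]
Integration yields
\begin{equation}\label{eq:voc}
B\le\frac Vm\int_0^Te^{-G(s)}\,ds,\qquad G(s)=\frac1{mB}\int_s^TR(t)\,dt .
\end{equation}
The function $G$ is concave and non-increasing, with $G(T)=0$. Put
\[
x=\frac2T\int_0^TG(s)\,ds=\frac2{mBT}\int_0^Tt\,R(t)\,dt,\qquad G_0(s)=x\Big(1-\frac sT\Big).
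\]
Then $c_T(\Sigma)=(1+x)\,mB/T$.

We next prove the case of Favard's inequality that we need. The difference $G-G_0$ is concave, vanishes at $T$ and has integral zero. The set where it is non-negative is an interval $[s_0,T]$. Since the exponential is convex and $e^{-G}$ is non-decreasing,
\[
\int_0^T\big(e^{-G_0}-e^{-G}\big)\ge\int_0^Te^{-G}(G-G_0)\ge e^{-G(s_0)}\int_0^T(G-G_0)=0 .
\]
So~\eqref{eq:voc} gives $mB/T\le V(1-e^{-x})/x$, where the quotient is read as $1$ if $x=0$. Therefore
\[
c(\Sigma)\le c_T(\Sigma)\le V\,\frac{(1+x)(1-e^{-x})}x\le\kappa V .
\]
This holds for every $V>C(\Sigma)$, so $c(\Sigma)\le\kappa\,C(\Sigma)$.

\smallskip
\emph{Step 2: placing shifted copies of a safe profile under a ramp.} Let $\Sigma$ be $V$-secure with $V>0$. Put $z=z^V$, $b=\sup z\in(0,B]$ and $Z=z/b$. Let $\sigma_*$ be the time at which $Z=\frac12$. Since $Z$ is concave with supremum $1$, we have $\dot Z(\sigma_*)>0$. Put
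\[
L=1/\dot Z(\sigma_*),\qquad\lambda(\ell)=\min\{\ell/L,\tfrac12\}\quad(\ell\ge0).
\]
Let $a(\ell)\in[0,\sigma_*]$ be the time with $Z(a(\ell))=\lambda(\ell)$. The function $a$ is continuous. For $s\ge0$,
\begin{align}
Z(a(\ell)+s)&\le\tfrac12+\lambda(s),\label{eq:fwd}\\
Z(a(\ell)-s)&\le\big(\lambda(\ell)-s/L\big)^+.\label{eq:bwd}
\end{align}
The first holds because $Z(a(\ell)+s)\le Z(\sigma_*+s)\le\min\{\frac12+s/L,1\}$. The second holds because $\dot Z\ge1/L$ on $[0,\sigma_*]$ and $Z=0$ at negative times. We claim that
\begin{equation}\label{eq:pack}
\int_0^\infty Z\big(a(\ell)+t-\ell\big)\,d\ell\le t^+\qquad\text{for all }t\in\R .
\end{equation}
For $t\le0$ the integrand vanishes by~\eqref{eq:bwd}. Let $t>0$. By~\eqref{eq:fwd}, the range $\ell\le t$ contributes at most
\[
\int_0^t\big(\tfrac12+\lambda(s)\big)ds=t-J,\qquad\text{where}\quad J=\frac1L\int_0^t\Big(\frac L2-s\Big)^+ds .
\]
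By~\eqref{eq:bwd} with $\ell=t+s$, the range $\ell>t$ contributes at most
\[
\frac1L\int_0^\infty\Big(\min\Big\{t,\frac L2-s\Big\}\Big)^+ds .
\]
The last integral is the area of $\{(s,s'):s\ge0,\ 0\le s'\le t,\ s+s'\le L/2\}$. Integrating first in $s$ shows that this area is $LJ$. The two contributions thus add up to at most $t$, which proves~\eqref{eq:pack}.

\smallskip
\emph{Step 3: the upper bound.} For $u>0$, consider the averaged history
\[
h^u=\frac1u\int_0^uz_{a(\ell)+u-\ell}\,d\ell .
\]
By~\eqref{eq:pack} with $t=u-s$, we have $h^u(s)\le(b/u)(u-s)^+\le r^u(s)$. The integrand is continuous in $\ell$ and is supported in $[0,\sigma_*+u]$. Jensen's inequality for $\Phi$ therefore follows from Riemann sums. Together with monotonicity and~\eqref{eq:super}, it gives
\[
uR(u)\ge u\,\Phi(h^u)\ge\int_0^u\Phi\big(z_{a(\ell)+u-\ell}\big)d\ell\ge uV-mb\int_0^u\dot Z\big(a(\ell)+u-\ell\big)d\ell .
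\]
We integrate over $u\in(0,T]$. By Fubini's theorem and~\eqref{eq:fwd},
\begin{align*}
\int_0^T\!\!\int_0^u\dot Z\big(a(\ell)+u-\ell\big)\,d\ell\,du
&=\int_0^T\Big(Z\big(a(\ell)+T-\ell\big)-\lambda(\ell)\Big)d\ell\\
&\le\int_0^T\Big(\tfrac12+\lambda(T-\ell)-\lambda(\ell)\Big)d\ell=\frac T2 .
\end{align*}
Hence $\int_0^TuR(u)\,du\ge VT^2/2-mBT/2$, that is, $V\le c_T(\Sigma)$. This holds for every $T>0$ and every secure $V$, so $C(\Sigma)\le c(\Sigma)$.

\smallskip
\emph{Step 4: sharpness.} After rescaling $y$ we may take $B=1$. Let $x$ attain the maximum in the definition of $\kappa$. For $\varepsilon\in(0,1)$, put
\begin{equation}\label{eq:ex}
\Sigma^1=\big(\varepsilon,\ h\mapsto x\,h(0)\big),\qquad\Sigma^2=\big(1,\ h\mapsto h(1)/\varepsilon\big).
\end{equation}
Then $C(\Sigma^1)=c(\Sigma^1)=x$, so the upper bound is attained. For $\Sigma^2$, the slope of $z^V$ is $V$ on $[0,1]$ and falls linearly to zero on $[1,1+\varepsilon]$. Hence $C(\Sigma^2)=1/(1+\varepsilon/2)$.

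In $\Sigma=\mathcal I(\Sigma^1,\Sigma^2)$ only the first area responds before time $1$. So $z^V(1)=V(1-e^{-x/(1+\varepsilon)})/x$, and
\begin{equation}\label{eq:ratio}
\frac{C(\Sigma^1)+C(\Sigma^2)}{C(\Sigma)}\ge\Big(x+\frac1{1+\varepsilon/2}\Big)\frac{1-e^{-x/(1+\varepsilon)}}{x}\longrightarrow\kappa\quad\text{as }\varepsilon\to0 .
\end{equation}
Each $c_T$ is additive, so $c(\Sigma)\ge c(\Sigma^1)+c(\Sigma^2)\ge C(\Sigma^1)+C(\Sigma^2)$. The lower bound is therefore sharp as well.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sched}]
(a) The inequalities say that $0\le\kappa V\le c(\Sigma(\alpha))$. Both claims follow from Theorem~\ref{thm:formula} and the equivalence of (i) and (iv) in Theorem~\ref{thm:abs}.

(b) Take the types in~\eqref{eq:ex}, with $\varepsilon$ so small that the ratio in~\eqref{eq:ratio} exceeds $\kappa'$. A convex set with the stated property contains $((2,0),2C(\Sigma^1)/\kappa')$ and $((0,2),2C(\Sigma^2)/\kappa')$. It then contains their midpoint, which is not in $\mathcal S$.

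(c) Take the polyhedra $\{\alpha\ge0:Q_{\bt}(\Sigma(\alpha))\ge(1-3/n)V\}$, for the tests $\bt\in\mathcal L_n$ with $m_-B/V\le\tau\le3m_+B/V$. Since $\ln(n/(n-1))\ge1/n$, there are at most $1+n\ln(3m_+/m_-)$ such time scales. Theorem~\ref{thm:finite} gives both properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
(a) By Theorem~\ref{thm:formula} and the additivity of $c_T$,
\[
\kappa\,C(\Sigma)\ge c(\Sigma)\ge\sum_ic(\Sigma^i)\ge\sum_iC(\Sigma^i).
\]
Optimality follows from~\eqref{eq:ratio}.

(b) Every monotone area satisfies
\begin{equation}\label{eq:ramp}
C(\Sigma^i)\le m^iB/T+\Phi^i(r^T)\qquad\text{for all }T>0 .
\end{equation}
Indeed, let $V$ exceed the right side. By monotonicity and continuity, $y(t)=Bt^+/T$ satisfies~\eqref{eq:sub} until slightly after time $T$, and so it violates $\psi$.

Now let $V>C(\Sigma)$, and let $t$ be the first time at which $z=z^V$ equals $B$. Since $z$ goes on to exceed $B$, we have $\dot z(t)>0$, that is, $\Phi(z_t)<V$. Since $\dot z\le V/m$, we have $z_t\ge r^T$ for $T=mB/V$. Summing~\eqref{eq:ramp} at this $T$ gives
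\[
\sum_iC(\Sigma^i)\le V+\Phi(r^T)<2V .
\]
This proves the inequality.

For optimality, take $B=1$ and keep $\Sigma^2$ from~\eqref{eq:ex}. Give the first area inertia $\varepsilon$ and the response $\min\{1,(h(0)-1+\varepsilon)^+/\varepsilon\}$. This equals $1$ when $h(0)\ge1$, so $C(\Sigma^1)\ge1$. Fix $V>1$. Before time $1$ the second area does not respond. The profile $z^V$ of the interconnection therefore reaches $1-\varepsilon$ at time $(1-\varepsilon^2)/V$, and then has slope at least $(V-1)/(1+\varepsilon)$ until time $1$. Thus
\[
z^V(1)\ge1-\varepsilon+\Big(1-\frac1V\Big)\frac{V-1}{1+\varepsilon}>1
\]
for small $\varepsilon$. As $\varepsilon\to0$, we get $\limsup C(\Sigma)\le1$, while $\liminf\big(C(\Sigma^1)+C(\Sigma^2)\big)\ge2$.

(c) Take $B=1$ and $m^i=1$. Let $\phi^i$ be the tent function with slopes $\pm1$ and support $[(i-1)/N,i/N]$. Its height is $1/(2N)$. If $V<1/(2N)$, a trajectory of $\Sigma^i$ has $\dot y<0$ whenever $y$ is near the centre of the tent, so it cannot pass that point. Hence $C(\Sigma^i)\ge1/(2N)$.

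The tents do not overlap, so $\sum_i\phi^i\le1/(2N)$. For every $V>1/(2N)$, the ramp with slope $(V-1/(2N))/N$ is then a trajectory of $\Sigma$ on every horizon. Hence $C(\Sigma)\le1/(2N)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
(a) The signal $y=\bar y-\delta-\eta$ satisfies $y\le y^i-\delta$ for every $i$. Adding the area equations and using monotonicity gives $m\dot y+\Phi(y_t)\le C(\Sigma)$. If $C(\Sigma)>0$, Theorem~\ref{thm:abs} gives $y\le B$. If $C(\Sigma)=0$, then $\dot y\le0$ and the same bound holds. Finally $y^i\le y+\delta+2\eta$.

(b) Write $\mathbf y$, $\mathbf p$ and $\mathbf v$ for the vectors of local variables. Let $M=\operatorname{diag}(m^i)$, and let $\Delta$ be the Laplacian matrix of the weights $T^{ij}$. Fix a horizon, and let $\Lambda$ be a common Lipschitz constant of the responses on it. The network has a unique $C^1$ solution there. Each $p^i$ is Lipschitz, with $|\dot p^i(t)|\le\Lambda\max_{0\le s\le t}|\dot y^i(s)|$ almost everywhere. Differentiation gives $M\ddot{\mathbf y}+\gamma\Delta\mathbf y=-\dot{\mathbf p}$.

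Put $E=\dot{\mathbf y}^{\top}M\dot{\mathbf y}+\gamma\,\mathbf y^{\top}\Delta\mathbf y$. Then $E(0)=\mathbf v^{\top}M^{-1}\mathbf v$ and
\[
\dot E(t)=-2\dot{\mathbf y}^{\top}\dot{\mathbf p}\le2\Lambda\Big(\sum_i\frac1{m^i}\Big)\max_{0\le s\le t}E(s).
\]
By Gronwall's inequality, $E$ is bounded independently of $\gamma$. The graph is connected, so $|y^i-\bar y|=O(\gamma^{-1/2})$. It follows that $m\dot{\bar y}=V-\Phi(\bar y_t)+O(\gamma^{-1/2})$, and a second use of Gronwall's inequality gives the approximation.

The limit agrees with $z^V$ up to its first turning point. If $V>C(\Sigma)$, it exceeds $B$ at some finite time by Theorem~\ref{thm:abs}, and so does every $y^i$ for large $\gamma$.
\end{proof}

\end{document}
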